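# A SHORT PROOF OF JAMSHIDIAN'S ASYMPTOTIC FORMULA FOR THE UNIVERSAL PORTFOLIO

Claude

*Autonomous unpublished manuscript*

Jamshidian (1992) found the exact asymptotic ratio of the continuous-time universal wealth to the best constant rebalanced wealth in hindsight. His result assumes that log prices and cumulative covariances, divided by time, converge in probability, and that the limiting quadratic program is nondegenerate, with positive multipliers on its binding constraints. We prove the result at full strength, by one argument for interior, face, and vertex optima. Completing a square locates the best portfolio and writes the ratio as an explicit factor times the expectation of a variable with values in $[0,1]$. That variable tends to 1, and bounded convergence ends the proof. The same identity gives an error bound at finite times.

KEY WORDS: universal portfolio, constant rebalanced portfolios, quadratic programming, Laplace's method, Mills' ratio

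## 1. INTRODUCTION

The universal portfolio of Cover (1991) earns the average of the wealths of all constant rebalanced portfolios. Jamshidian (1992) carried it to continuous time and determined how far this average $\hat W(t)$ falls below the maximum $W^*(t)$. Suppose there are $m$ stocks, the market has nondegenerate long-run averages, and the best long-run portfolio leaves out $k$ stocks, each with a positive Lagrange multiplier. Then $\hat W(t)/W^*(t)$ is asymptotic, in probability, to an explicit constant times $t^{-(m+k-1)/2}$. This is the content of his Theorems 2.4–2.6.

The original proof has several stages. The quadratic program for $W^*(t)$ is solved case by case, and its solution is shown to converge. Two boundary integrals are estimated from above and below, and the estimates are extended to random coefficients. The cases $k=0$, $k=m-1$, and $0<k<m-1$ are then finished separately.

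Later work on portfolios has mainly widened the setting. Cuchiero, Schachermayer, and Wong (2019) compare growth rates for larger classes of strategies. Han and Schied (2025) construct the universal portfolio pathwise. Chiu (2024, Theorem 5.26) gives a pathwise formula for the ratio when the maximum is interior. Boundary maxima are treated in Bayesian statistics by Bochkina and Green (2014) and Brunel (2026). Their likelihoods are far more general than ours, and their limit theorems need local approximations and control of the remaining mass.

No approximation of the integrand is needed here, as two stocks already show. Let the log prices be Brownian motions with drifts $\eta_1,\eta_2$, and let $J>0$ be the variance rate of their difference. As a function of the weight $x\in[0,1]$ of the first stock, wealth is proportional to $\exp\{-t(Jx^2/2+\gamma(t)x)\}$, where $\gamma(t)\to\eta_2-\eta_1-J/2$. If $-J<\gamma(t)<0$, then

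$$\frac{\hat W(t)}{W^*(t)}=\sqrt{\frac{2\pi}{Jt}}\;\operatorname{Prob}\{0\le Z\le1\},$$

with $Z$ normal of mean $-\gamma(t)/J$ and variance $1/(Jt)$. If $\gamma(t)>0$, then

$$\frac{\hat W(t)}{W^*(t)}=\frac1{t\gamma(t)}\;E\big[e^{-tJY^2/2}\,\mathbf 1\{Y\le1\}\big],$$

with $Y$ exponential of rate $t\gamma(t)$. In each line the first factor is the asymptotic formula. The second visibly tends to 1 when the limit of $\gamma(t)$ obeys the same strict inequalities.

Our aim is to show that the general theorem is no harder. We use an exponential variable for each omitted stock and a normal vector for the rest. One algebraic identity identifies the optimum and evaluates the integral. There is no separate convergence proof for the optimizer, no splitting of the domain, no tail estimate, and no division into cases.

The device comes from the study of Gaussian orthant probabilities. Keeping the linear part of the exponent and bounding the quadratic part goes back to Savage (1962). Steck (1979) writes the multivariate Mills' ratio as an expectation. Hashorva and Hüsler (2003) and Hashorva (2005) handle the case where only some constraints bind, and Section 3.1 of the preprint arXiv:2612.45775 gives a recent account using independent exponential variables. Lemma 3.1 below is a version of this representation for the simplex, proved from scratch. Its case $k=0$ is the Gaussian integral already used by Jamshidian and Chiu. Our contribution is the observation that this one representation replaces all the stages of the original proof. We know of no earlier proof of the theorem along these lines.

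## 2. DEFINITIONS AND STATEMENTS OF MAIN RESULTS

There are $m\ge2$ stocks, and we put $n=m-1$. Their prices start at given positive values and satisfy

$$\frac{dS_i}{S_i}=\mu_i(t)\,dt+\sum_{j=1}^m\sigma_{ij}(t)\,dw_j(t),$$

where the $w_j$ are independent Brownian motions and the coefficients are progressively measurable processes for which the integrals exist. Set

$$\Lambda(t)=\int_0^t\sigma\sigma^{\top}ds,\qquad U_i(t)=\int_0^t\frac{dS_i}{S_i}=\log\frac{S_i(t)}{S_i(0)}+\frac12\Lambda_{ii}(t).$$

Let $B=\{b\in\mathbb R^m:b\ge0,\ \sum b_i=1\}$, and let $db$ be the uniform probability measure on $B$. Inequalities between vectors are componentwise. A *rebalanced portfolio* with weights $b(t)\in B$ has wealth determined by

$$dW=W\,b(t)^{\top}dU,\qquad W(0)=1.\tag{2.1}$$

The choice of initial wealth does not affect any ratio below. For a constant weight $b$ the wealth is written $W(t;b)$. The *target optimal wealth* is $W^*(t)=\max_{b\in B}W(t;b)$, and $b^*(t)$ denotes a maximizer. The *universal portfolio* has weights

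$$\hat b(t)=\frac{\int_B b\,W(t;b)\,db}{\int_BW(t;b)\,db}$$

and wealth $\hat W(t)$. The next proposition is standard. We include the short argument of Han and Schied (2025, Theorem 3.1) for completeness.

**PROPOSITION 2.1.** *For all $t$,*

$$W(t;b)=\exp\Big(b^{\top}U(t)-\frac12b^{\top}\Lambda(t)b\Big),\qquad\hat W(t)=\int_BW(t;b)\,db.\tag{2.2}$$

*Proof.* The unique solution of (2.1) is the stochastic exponential of $\int b^{\top}dU$, which gives the first formula. The function $G(v,A)=\int_B\exp(b^{\top}v-\frac12b^{\top}Ab)\,db$ is smooth and satisfies $\partial G/\partial A_{ij}=-\frac12\partial^2G/\partial v_i\partial v_j$. The $d\Lambda$ terms in Itô's formula for $G(U,\Lambda)$ therefore cancel, leaving $dG=G\,\hat b^{\top}dU$. Since $G(0,0)=1$, uniqueness gives $G(U,\Lambda)=\hat W$. □

We use $x=(b_1,\dots,b_n)$ as a coordinate on $B$. It ranges over $\Delta=\{x\in\mathbb R^n:x\ge0,\ \sum x_i\le1\}$, and $db=n!\,dx$. For a pair $p=(J,\gamma)$, consisting of a symmetric $n\times n$ matrix and an $n$-vector, put

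$$f_p(x)=\frac12x^{\top}Jx+\gamma^{\top}x.$$

For $t>0$ define the *realized coefficients* $p(t)=(J(t),\gamma(t))$ by

$$J_{ij}(t)=\frac{\Lambda_{ij}(t)-\Lambda_{im}(t)-\Lambda_{jm}(t)+\Lambda_{mm}(t)}t,\qquad\gamma_i(t)=\frac1t\log\frac{S_m(t)/S_m(0)}{S_i(t)/S_i(0)}-\frac{J_{ii}(t)}2.$$

Substituting $b_m=1-\sum x_i$ in (2.2) gives $W(t;b)=\big(S_m(t)/S_m(0)\big)\exp\{-tf_{p(t)}(x)\}$. Hence

$$\frac{\hat W(t)}{W^*(t)}=I(p(t),t),\qquad\text{where}\quad I(p,t)=n!\int_\Delta\exp\Big\{-t\big(f_p(x)-\min_\Delta f_p\big)\Big\}\,dx.\tag{2.3}$$

Our hypothesis on the market is the following.

**(H)** *As $t\to\infty$, $\Lambda(t)/t\to\Sigma^\infty$ and $\log S(t)/t\to\eta^\infty$ in probability, with constant limits, and the $n\times n$ matrix $J^\infty=(\Sigma^\infty_{ij}-\Sigma^\infty_{im}-\Sigma^\infty_{jm}+\Sigma^\infty_{mm})$ is positive definite.*

Every *weakly regular* model in Jamshidian's sense satisfies (H). His definition also has conditions on expectations and on $\Lambda(t)$ at finite times, which we do not use. Under (H),

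$$p(t)\to p^\infty=(J^\infty,\gamma^\infty)\ \text{ in probability},\qquad\gamma_i^\infty=\eta_m^\infty-\eta_i^\infty-\frac12J_{ii}^\infty.\tag{2.4}$$

The limiting growth rate of $W(t;b)$ is thus $\eta^\infty_m-f_{p^\infty}(x)$. Its unique maximizer is the *asymptotically optimal constant weight* $b^\infty$, with coordinate $x^\infty$.

Let $0\le k\le n$. The model is *asymptotically $k$-inactive* if $b_i^\infty=0$ for $i\le k$, $b_j^\infty>0$ for $k<j\le m$, and the Lagrange multipliers of the binding constraints,

$$\gamma_i^{(k)}=\frac{\partial f_{p^\infty}}{\partial x_i}(x^\infty)\qquad(1\le i\le k),$$

are positive. For $k=0$ it is also called *asymptotically active*. It is *stable* if, after renumbering the stocks, it is asymptotically $k$-inactive for some $k$.

Let $J^{(k)}$ be the matrix $J^\infty$ with its first $k$ rows and columns deleted, and let $|J^{(k)}|$ be its determinant. Empty products and empty determinants equal 1. The sign $\sim$ means that the quotient of the two sides tends to 1 in probability as $t\to\infty$.

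**THEOREM 2.1** (Jamshidian). *If (H) holds and the model is asymptotically $k$-inactive, $0\le k\le m-1$, then*

$$\frac{\hat W(t)}{W^*(t)}\sim\frac{(m-1)!}{\gamma_1^{(k)}\cdots\gamma_k^{(k)}}\sqrt{\frac{(2\pi)^{m-1-k}}{|J^{(k)}|}}\;\frac1{t^{(m+k-1)/2}}.\tag{2.5}$$

The case $k=0$ is his Theorem 2.4, and $1\le k\le m-2$ is his Theorem 2.6. The case $k=m-1$ is his Theorem 2.5: there $x^\infty=0$ and $\gamma^{(k)}=\gamma^\infty$. Since the exponent in (2.5) is at most $m-1$, his Corollary 2.1 on weak optimality follows at once.

**COROLLARY 2.1.** *If (H) holds and the model is stable, there is an $\varepsilon>0$ such that $\operatorname{Prob}\{\hat W(t)/W^*(t)>\varepsilon t^{-(m-1)}\}\to1$.*

## 3. PROOFS OF THE MAIN RESULTS

Fix $k$, put $\ell=n-k$, and write $x=(y,z)\in\mathbb R^k\times\mathbb R^\ell$. For $p=(J,\gamma)$ with $J$ positive definite, split the coefficients accordingly,

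$$J=\begin{pmatrix}P&Q^{\top}\\Q&R\end{pmatrix},\qquad\gamma=\begin{pmatrix}\gamma_y\\\gamma_z\end{pmatrix},$$

and define the following smooth functions of $p$:

$$\beta=-R^{-1}\gamma_z,\qquad g=\gamma_y+Q^{\top}\beta,\qquad M=R^{-1}Q,\qquad H=P-Q^{\top}R^{-1}Q.$$

Blocks of size zero are simply absent. The gradient of $f_p$ at $(0,\beta)$ is $(g,0)$. Expanding about this point and completing the square in $z$, we get

$$f_p(y,z)-f_p(0,\beta)=g^{\top}y+\frac12u^{\top}Ru+\frac12y^{\top}Hy,\qquad u=z-\beta+My.\tag{3.1}$$

Here $y^{\top}Hy\ge0$, since it is the value of the quadratic form $J$ at $(y,-My)$.

Let $\mathcal O$ be the open set of pairs $p$ for which $J$ is positive definite, $g>0$, $\beta>0$, and $\sum\beta_j<1$. On $\mathcal O$ put

$$C(p)=\frac{n!\,(2\pi)^{\ell/2}}{g_1\cdots g_k\,|R|^{1/2}}.$$

Take independent auxiliary variables $\xi_1,\dots,\xi_k$ and $\zeta$, the $\xi_i$ standard exponential and $\zeta$ standard normal in $\mathbb R^\ell$. Expectations below are over these variables alone, with $p$ fixed.

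**LEMMA 3.1.** *For $p\in\mathcal O$ and $t>0$, set $Y_i=\xi_i/(tg_i)$ and $Z=\beta-MY+(tR)^{-1/2}\zeta$. Then $(0,\beta)$ is the unique minimizer of $f_p$ on $\Delta$, and*

$$I(p,t)=C(p)\,t^{-(n+k)/2}\,\theta(p,t),\qquad\theta(p,t)=E\big[e^{-tY^{\top}HY/2}\,\mathbf 1\{(Y,Z)\in\Delta\}\big].\tag{3.2}$$

*Moreover, $\theta(p,t)\to1$ as $(p,t)\to(p_0,\infty)$, for every $p_0\in\mathcal O$.*

*Proof.* On $\Delta$ the three terms on the right of (3.1) are nonnegative. They vanish together only at $(0,\beta)$, which belongs to $\Delta$. This proves the first assertion.

The $Y_i$ are independent exponentials with rates $tg_i$. Given $Y=y$, the vector $Z$ is normal with mean $\beta-My$ and covariance $(tR)^{-1}$. So $(Y,Z)$ has density

$$\phi(y,z)=\prod_{i=1}^k(tg_i)\cdot\Big(\frac t{2\pi}\Big)^{\ell/2}|R|^{1/2}\exp\Big\{-t\Big(g^{\top}y+\frac12u^{\top}Ru\Big)\Big\}\qquad(y\ge0).$$

By (3.1), and because $k+\ell/2=(n+k)/2$,

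$$n!\,e^{-t(f_p(y,z)-f_p(0,\beta))}=C(p)\,t^{-(n+k)/2}\,e^{-ty^{\top}Hy/2}\,\phi(y,z)\qquad(y\ge0).$$

Integration over $\Delta$ gives (3.2).

Now fix $\xi$ and $\zeta$, and let $(p,t)\to(p_0,\infty)$ along any sequence. Then $0\le Y=O(1/t)$, so $tY^{\top}HY\to0$ and $Z\to\beta(p_0)$. The entries of $\beta(p_0)$ are positive with sum less than 1, so eventually $(Y,Z)\in\Delta$. The variable inside the expectation in (3.2) therefore tends to 1. It lies in $[0,1]$, so $\theta\to1$ by bounded convergence. □

*Proof of Theorem 2.1.* By hypothesis $x^\infty=(0,z^\infty)$, with $z^\infty>0$ and $\sum z_j^\infty<1$. Thus $z^\infty$ is an unconstrained local minimum of $f_{p^\infty}(0,\cdot)$, which forces $z^\infty=\beta(p^\infty)$. It follows that $g(p^\infty)=\gamma^{(k)}>0$. Hence $p^\infty\in\mathcal O$, and $C(p^\infty)$ is the constant in (2.5).

Let $\varepsilon>0$. By Lemma 3.1 and the continuity of $C$, there are a neighborhood $N\subset\mathcal O$ of $p^\infty$ and a time $t_0$ such that

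$$\big|t^{(n+k)/2}I(p,t)-C(p^\infty)\big|<\varepsilon\qquad(p\in N,\ t\ge t_0).$$

By (2.4), $\operatorname{Prob}\{p(t)\in N\}\to1$. In view of (2.3), this proves (2.5). □

If the limits in (H) hold almost surely, then almost surely $p(t)\in N$ for all large $t$. In that case (2.5) holds almost surely as well.

## 4. OTHER RESULTS

The proof is now complete. This section records further consequences of (3.1) and (3.2).

### 4.1. An Error Bound

For $p\in\mathcal O$, let $\nu$ be the least eigenvalue of $J$, and put

$$a=\Big(\sum_{i=1}^k\frac{\sqrt{J_{ii}}}{g_i}\Big)^2,\qquad\rho=\min\Big(\beta_1,\dots,\beta_\ell,\,1-\sum_j\beta_j\Big).$$

**PROPOSITION 4.1.** *For all $p\in\mathcal O$ and $t>0$,*

$$0\le1-\theta(p,t)\le\frac at+\frac{n(\ell+2a/t)}{\nu\rho^2\,t}.$$

*Proof.* The left inequality is clear from (3.2). Put $q=tY^{\top}HY/2$. Since $1-e^{-q}\le q$,

$$1-\theta\le E[q]+\operatorname{Prob}\{(Y,Z)\notin\Delta\}.$$

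The matrix $H$ is positive semidefinite with $H_{ii}\le J_{ii}$, so $|H_{ij}|\le\sqrt{J_{ii}J_{jj}}$. As $E[\xi_i\xi_j]\le2$, we get $E[q]\le a/t$.

Next let $h=(Y,Z-\beta)$. The quadratic part of (3.1) gives $t\,h^{\top}Jh=|\zeta|^2+2q$, whose mean is at most $\ell+2a/t$. If $(Y,Z)\notin\Delta$, then either some $Z_j<0$ or the entries of $(Y,Z)$ have sum greater than 1. In both cases $\sum|h_i|>\rho$, and hence $h^{\top}Jh>\nu\rho^2/n$. Markov's inequality completes the proof. □

The order $1/t$ cannot be improved in general. For $m=2$ and $k=1$,

$$\theta=\int_0^{tg}e^{-s-as^2/(2t)}\,ds=1-\frac at+O(t^{-2}).$$

### 4.2. Coefficients Without Limits

Jamshidian asks in his conclusion how weak regularity might be relaxed, and his footnote 9 gives one answer for interior optima. The following statement applies to every face and does not assume (H).

**COROLLARY 4.1.** *Fix $k$, and suppose that $\operatorname{Prob}\{p(t)\in\mathcal K\}\to1$ for some compact set $\mathcal K\subset\mathcal O$. Then there is a constant $K$ such that, with probability tending to 1,*

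$$\Big(1-\frac Kt\Big)\frac{C(p(t))}{t^{(m+k-1)/2}}\le\frac{\hat W(t)}{W^*(t)}\le\frac{C(p(t))}{t^{(m+k-1)/2}}.$$

*Proof.* The continuous functions $a$, $1/\nu$, and $1/\rho$ are bounded on $\mathcal K$. Apply (2.3), (3.2), and Proposition 4.1. □

Under the assumptions of Theorem 2.1, one may take for $\mathcal K$ a small closed ball about $p^\infty$. So formula (2.5), evaluated at the realized coefficients, is then an upper bound with relative error $O(1/t)$, with probability tending to 1.

### 4.3. The Target Optimal Portfolio

The convergence of $b^*(t)$, a preliminary step in the original proof, is here a by-product.

**PROPOSITION 4.2.** *Under the assumptions of Theorem 2.1, the following hold.*

(a) *$b^*(t)\to b^\infty$ in probability. With probability tending to 1, $b^*(t)$ is unique and exactly its first $k$ entries vanish. The corresponding Lagrange multipliers for maximizing $\log W(t;b)$ are $\sim t\gamma_i^{(k)}$.*

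(b) *If $\sqrt t\,(p(t)-p^\infty)$ is bounded in probability as $t\to\infty$, so is $W^*(t)/W(t;b^\infty)$. If it tends to zero in probability, then $W(t;b^\infty)\sim W^*(t)$.*

*Proof.* We work on the event $\{p(t)\in\mathcal O\}$, whose probability tends to 1. By Lemma 3.1, $b^*(t)$ has coordinate $(0,\beta(p(t)))$, and the multipliers are $t\,g_i(p(t))$. Continuity of $\beta$ and $g$ gives (a). By (3.1),

$$\log\frac{W^*(t)}{W(t;b^\infty)}=\frac t2\,u^{\top}R(p(t))\,u,\qquad u=\beta(p^\infty)-\beta(p(t)).$$

Since $\beta$ is Lipschitz and $R$ is bounded near $p^\infty$, part (b) follows. □

Part (a) gives the forward implications of Jamshidian's Theorem 2.2. Part (b) gives his Theorem 2.3, because his regularity and strong regularity conditions imply its two hypotheses, respectively.

## 5. CONCLUSION

For stable models satisfying (H), the asymptotic formula can be read off the three terms of (3.1). The linear term is the exponent of an exponential density and contributes $1/(tg_i)$ for each omitted stock. The square in $u$ is the exponent of a normal density and contributes $(2\pi/t)^{\ell/2}|R|^{-1/2}$. The last term, together with the constraints that do not bind, affects only the factor $\theta$, which tends to 1.

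The argument relies on log wealth being exactly quadratic in the weights, so it does not apply as it stands in discrete time. Like the original theorem, it leaves out unstable models, in which a binding constraint has multiplier zero and $p^\infty$ does not lie in $\mathcal O$.
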